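# THE OPTIMAL VARIANCE TERM FOR HERMITE AND LAGUERRE DRIFT ESTIMATION FROM I.I.D. DIFFUSION PATHS

Claude

*Autonomous unpublished manuscript*

We observe $N$ independent paths of a scalar diffusion over a fixed time interval and estimate the drift on $\mathbb R$ or $\mathbb R^+$. The oracle inequalities of Comte and Genon-Catalot (2020) balance the squared bias of the Hermite or Laguerre space of dimension $m$ against a variance term of order at least $m/N$. We show that the same bias can be obtained with a much smaller variance. When the diffusion coefficient is bounded and bounded away from zero, and $m\ge\log N$, the factor $m$ can be replaced by $(m\log N)^{1/2}$ for the Hermite basis and by $m^{3/4}(\log N)^{1/4}$ for the Laguerre basis. No upper restriction on $m$ is needed, and unbounded diffusion coefficients are also treated. Lower bounds show that the new variance terms are optimal, logarithms included. This determines the minimax rates over the associated regularity classes.

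*Key words and phrases.* Diffusion process, effective dimension, Hermite basis, Laguerre basis, minimax rate, model selection.

## 1. Introduction.

Let $X_1,\dots,X_N$ be independent solutions of

$$dX_i(t)=b(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x_0,\tag{1.1}$$

observed continuously on $[0,T]$. The horizon $T$ is fixed, $\sigma$ is known and $N$ is large. We wish to estimate $b_A=b\mathbf 1_A$, for $A=\mathbb R$ or $\mathbb R^+$. The error is measured in $\mathbb L^2(f_T(x)dx)$, where $f_T$ is the density of the measure $T^{-1}\int_0^T\mathbb P(X_1(t)\in\cdot)\,dt$.

Comte and Genon-Catalot (2020), hereafter CGC, approached this problem by penalized least squares on spaces $S_m$ of dimension $m$. For noncompact $A$, they use the spans of the first $m$ Hermite or Laguerre functions. Write $d_m(b)=\inf_{t\in S_m}\|b_A-t\|_{f_T}$. For bounded $\sigma$, their Theorem 3.1 bounds the risk by a multiple of

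$$\inf_{m\in\mathcal M_N}\Big\{d_m^2(b)+\frac mN\Big\}.\tag{1.2}$$

Here $\mathcal M_N$ consists of the dimensions whose Gram matrix satisfies a stability condition. Their Theorem 3.2 covers unbounded $\sigma$, with a variance term at least as large. If $d_m^2(b)\le Rm^{-s}$ for all $m$, then (1.2) gives the rate $N^{-s/(s+1)}$, provided the balancing dimension lies in $\mathcal M_N$. CGC leave the optimal rate open, even for bounded $\sigma$ (see their Sections 2.4 and 5).

Later work on (1.1) has mostly dealt with Hölder-type smoothness. Denis, Dion-Blanc and Martinez (2021) obtain upper and lower bounds on a compact set. Kernel methods are studied by Della Maestra and Hoffmann (2022), Marie and Rosier (2023) and Huang (2026). On the whole line, Denis et al. (2024) and Ella-Mintsa (2025) use truncated spline estimators on growing intervals. For bounded coefficients, and in some further cases, they reach the Hölder rate up to subpolynomial factors. To our knowledge, neither the variance term in (1.2) nor the rate derived from it has been improved.

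We prove that $m/N$ is not the right order. For the Hermite basis, a drift of linear growth and $\sigma$ bounded above and below, we construct an estimator such that

$$\mathbb E\|\tilde b-b\|_{f_T}^2\le\inf_{m\ge1}\Big\{C_0\,d_m^2(b)+C\,\frac{\min(m,\sqrt{m\log N})}{N}\Big\},\tag{1.3}$$

with $C_0$ numerical. Theorem 3.1 also covers the Laguerre basis and unbounded $\sigma$, and Theorem 4.1 gives matching lower bounds. For $\sigma$ bounded above and below, the answer to the question of CGC is

$$\Big(\frac{(\log N)^{1/2}}{N}\Big)^{2s/(2s+1)}\ \text{(Hermite)},\qquad\Big(\frac{(\log N)^{1/4}}{N}\Big)^{4s/(4s+3)}\ \text{(Laguerre)}.$$

Both rates are faster than $N^{-s/(s+1)}$ by a power of $N$.

A variance of order $\sqrt m/N$ is known in Hermite and Laguerre density estimation (Comte and Genon-Catalot (2018), Belomestny, Comte and Genon-Catalot (2019)). There it comes from a finer evaluation of the variance of the usual estimator. That route is closed here, because for $\sigma=1$ the trace in the variance bound of CGC equals $m$ exactly. Instead, we show that on the region visited by the paths, the unit ball of $S_m$ lies very close to a space of the same family with much smaller dimension. We then select an interval together with the dimension. The contrast is truncated according to local time, an idea taken from Dalalyan and Reiss (2006).

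Section 2 contains the assumptions, the dimension reduction and the estimators. The oracle inequality is stated in Section 3, and the lower bounds and rates in Section 4. Section 5 discusses the scope of the results. Proofs are in Section 6, and Section 7 lists the classical tools they use.

## 2. Projection estimators of the drift on an interval.

### 2.1. *Assumptions.*

Throughout, $N\ge4$ and the following condition holds.

**(H)** The functions $b,\sigma$ are Borel, $|b(x)|\le K(1+|x|)$ and $0<\sigma_0\le\sigma(x)\le K(1+|x|)$.

We write $\mathcal B_K$ for the set of drifts allowed by (H). Equation (1.1) then has a nonexplosive weak solution, which is unique in law and strong Markov (see Karatzas and Shreve (1991), Sections 5.4–5.5). Exact logarithmic factors depend on the growth of $\sigma$, which we describe by an additional condition.

**(H$_\gamma$)** For some $\gamma\in[0,2)$, $\ \sigma_0(1+x^2)^{\gamma/4}\le\sigma(x)\le\sigma_1(1+x^2)^{\gamma/4}$.

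Bounded $\sigma$ corresponds to (H$_0$). The letters $c,C$ denote positive constants depending only on $K,\sigma_0,\sigma_1,\gamma,T,x_0$, and on $\varepsilon$ when a statement involves it. The letter $C_0$ denotes a numerical constant. All three may change from line to line.

The spaces are $S_m=\{wP:\ P\text{ a polynomial of degree}<m\}$, in one of two settings:

- Hermite: $A=\mathbb R$, $w(x)=e^{-x^2/2}$, and we put $p=1$.
- Laguerre: $A=\mathbb R^+$, $w(x)=e^{-x}\mathbf 1_{x\ge0}$, and we put $p=2$.

Define

$$\alpha=2-\gamma,\quad\beta=\max(2,p\alpha),\quad\theta=1-\frac1\beta,\quad\rho=\frac{\gamma+1/p}{\alpha},\quad v_N(m)=\frac{m^\theta(\log N)^\rho}{N}.\tag{2.1}$$

When only (H) is assumed, these quantities are computed with $\gamma=0$. Explicitly:

| Basis | $\theta$ | $\rho$ |
|---|---|---|
| Hermite | $1/2$ | $(1+\gamma)/(2-\gamma)$ |
| Laguerre, $\gamma\le1$ | $(3-2\gamma)/(4-2\gamma)$ | $(1+2\gamma)/(4-2\gamma)$ |
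| Laguerre, $\gamma\ge1$ | $1/2$ | $(1+2\gamma)/(4-2\gamma)$ |

For a weight $q\ge0$, let $\|h\|_q^2=\int h^2q$, with scalar product $\langle\cdot,\cdot\rangle_q$.

**LEMMA 2.1.** *Under* (H), *$f_T(x)\ge ce^{-Cx^2}$ a.e., and each moment of $f_T$ is bounded uniformly over $\mathcal B_K$. If* (H$_\gamma$) *also holds, then*

$$f_T(x)\ge ce^{-C|x|^\alpha}\ \text{a.e.},\qquad\int e^{c|x|^\alpha}f_T(x)\,dx\le C.$$

### 2.2. *Effective dimension.*

The gain in variance comes from the following result.

**PROPOSITION 2.1.** *Assume* (H), *with or without* (H$_\gamma$). *Let $t(x)=w(x)\sum_{j<m}c_jx^j$. For all real $k\ge1$ and all $j$,*

$$|c_j|k^j\le\|t\|_{f_T}\exp(Cm^\theta k^{1/p}-j).\tag{2.2}$$

*Consequently, for each integer $D\ge1$, there is $t'\in S_D$ such that*

$$\sup_{|x|\le k}|t(x)-t'(x)|\le2\|t\|_{f_T}\exp(Cm^\theta k^{1/p}-D).\tag{2.3}$$

On $[-k,k]$, a dimension of order $m^\theta k^{1/p}+\log N$ therefore reproduces the unit ball of $S_m$ to within $1/N$. The quantity $m^{1-1/\beta}$ is familiar as the Markov–Bernstein factor for the weight $e^{-|y|^\beta}$ (see Lubinsky (2007)). We give a direct proof, which uses only the lower bound on $f_T$.

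### 2.3. *Occupation densities.*

Let $L_i^x(t)$ be the semimartingale local time of $X_i$, and put $\ell_i(t,x)=L_i^x(t)/(T\sigma^2(x))$. Then $\ell_i(T,\cdot)$ is an observable probability density, bounded and compactly supported. We use the version $f_T(x)=\mathbb E\ell_1(T,x)$. The empirical norm $\|\cdot\|_N$ is the norm with weight $N^{-1}\sum_i\ell_i(T,\cdot)$.

**LEMMA 2.2.** *Let $\bar f$ be the average of $n$ of the functions $\ell_i(T,\cdot)$, and set $U(\bar f)=\int(|\bar f-f_T|-f_T/2)_+$. Then $\mathbb EU^2(\bar f)\le C_0/n^2$.*

By the definition of $U$, all bounded functions $h$ simultaneously satisfy

$$\big|\|h\|_{\bar f}^2-\|h\|_{f_T}^2\big|\le\tfrac12\|h\|_{f_T}^2+\|h\|_\infty^2U(\bar f).\tag{2.4}$$

### 2.4. *Definition of the estimators.*

Let $n=\lfloor N/4\rfloor$ and

$$q=\frac1n\sum_{i\le n}\ell_i(T,\cdot),\qquad q'=\frac1n\sum_{i>n}\ell_i(T,\cdot).$$

The first $n$ paths fix a quota of local time at each level. We read the other paths one after another, and use an increment only while the quota at the current level is unfilled. Thus, for $i>n$, let

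$$I_i(u)=\mathbf 1\Big\{\sum_{n<j<i}\ell_j(T,X_i(u))+\ell_i(u,X_i(u))<nq(X_i(u))\Big\}.$$

For a bounded function $t$, the contrast is

$$\Gamma(t)=\|t\|_q^2-\frac2{nT}\sum_{i>n}\int_0^TI_i(u)\,t(X_i(u))\,dX_i(u).\tag{2.5}$$

On any finite-dimensional space, $\Gamma$ almost surely attains its minimum (see Section 6.4). Any measurable minimizer may be used as the projection estimator.

## 3. Data-driven procedure.

We bound both risks considered by CGC, through

$$\mathcal R_N(\tilde b)=\mathbb E\|\tilde b-b_A\|_{f_T}^2+\mathbb E\|\tilde b-b_A\|_N^2.$$

### 3.1. *Selection in a finite family.*

Let $(V_\lambda)$ be a finite family of linear spaces of bounded Borel functions, with $\dim V_\lambda\le D_\lambda$. Suppose that the elements of $V_\lambda$ vanish outside a subset of $A$ on which $\sigma\le s_\lambda$. Given weights $z_\lambda\ge0$, put

$$\operatorname{pen}(\lambda)=\frac{16s_\lambda^2(D_\lambda+z_\lambda)}{nT},\qquad\Sigma^2=\sum_\lambda s_\lambda^4e^{-z_\lambda}\big(1+\#\{\mu:s_\mu<s_\lambda\}\big).$$

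Let $(\hat\lambda,\hat b)$ minimize $\Gamma(t)+\operatorname{pen}(\lambda)$ over $\lambda$ and $t\in V_\lambda$. With $[h]_B=(-B)\vee(h\wedge B)$, the final estimator is

$$\tilde b=[\hat b]_{\hat B},\qquad\hat B=\arg\min_{B\ge0}\big\{\|\hat b-[\hat b]_B\|_q^2+B^2/N\big\}.\tag{3.1}$$

**PROPOSITION 3.1.** *Let $r_N(b)=\inf_{B\ge0}\{\|b_A-[b_A]_B\|_{f_T}^2+B^2/N\}$. Then*

$$\mathcal R_N(\tilde b)\le C_0\Big(\min_\lambda\Big\{\inf_{t\in V_\lambda}\|b_A-t\|_{f_T}^2+\operatorname{pen}(\lambda)\Big\}+r_N(b)+\frac{\Sigma}{nT}\Big).$$

Applied to the spaces $S_m$ themselves, this auxiliary bound would still have variance term $m/N$. The improvement requires their restrictions to intervals.

### 3.2. *Selection of the dimension and the interval.*

Take $\lambda=(m,k)$, $V_\lambda=\{t\mathbf 1_{[-k,k]}:t\in S_m\}$ and $D_\lambda=m$, for $1\le m\le N$.

- Under (H$_0$), let $k\in\{1,\dots,N\}\cup\{\infty\}$, $s_\lambda=\sigma_1$, $z_{(m,k)}=m+k$ for finite $k$, and $z_{(m,\infty)}=m$. Then $\Sigma^2\le\sigma_1^4$.
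- Otherwise, let $k\in\{1,\dots,N\}$, $s_\lambda=\sup_{[-k,k]}\sigma$ and $z_\lambda=8\log N$. Then $\Sigma^2\le16K^4$.

From now on, $\tilde b$ is the estimator (3.1) for this family. It does not depend on $K$.

**THEOREM 3.1.** *Consider the Hermite or the Laguerre basis, and assume* (H).

(i) *Under* (H$_\gamma$),

$$\mathcal R_N(\tilde b)\le\inf_{m\ge1}\Big\{C_0d_m^2(b)+C\frac{m^\theta(\log N)^\rho}{N}\Big\}+C\frac{(\log N)^{2/\alpha}}{N}.$$

(ii) *Under* (H$_0$), *if the basis is the Hermite basis or if $\|b_A\|_\infty\le K$, then*

$$\mathcal R_N(\tilde b)\le\inf_{m\ge1}\Big\{C_0d_m^2(b)+C\frac{\min(m,\ m^\theta(\log N)^{1-\theta})}{N}\Big\}.$$

(iii) *Under* (H) *alone, for every $\varepsilon\in(0,1)$,*

$$\mathcal R_N(\tilde b)\le\inf_{m\ge1}\Big\{C_0d_m^2(b)+C\frac{m^\theta}{N^{1-\varepsilon}}\Big\}.$$

*In* (ii) *and* (iii), *$\theta=1/2$ for the Hermite basis and $\theta=3/4$ for the Laguerre basis.*

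The bias term is exactly that of (1.2): it is the distance to the whole space $S_m$, measured on the whole of $A$. Part (ii) gives (1.3). For unbounded $\sigma$, parts (i) and (iii) give a term sublinear in $m$, whereas the penalty in Theorem 3.2 of CGC is at least linear. Their assumptions (A2) and (A3) are not used.

It also matters that $m$ is unrestricted. Take the Hermite basis under (H$_0$), and $t=x^jw$. By Lemma 2.1,

$$\|t\|_{f_T}^2\le C\sup_xx^{2j}e^{-(1+c)x^2}=C(j/e)^j(1+c)^{-j},$$

while $\int t^2\asymp(j/e)^j$. The norm of the inverse Gram matrix thus grows at least exponentially in $m$, so $\mathcal M_N$ contains only dimensions $O(\log N)$. Inserting $d_m^2(b)\le Rm^{-s}$ in (1.2) then yields no better than $(\log N)^{-s}$.

## 4. Lower bounds and rates of convergence.

The variance term $v_N(m)$ cannot be reduced, even by an estimator designed for a single $m$ and allowed a factor $N$ in front of the bias. Below, $\inf_{\check b}$ ranges over all estimators, and $f_T$ always corresponds to the true drift.

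**THEOREM 4.1.** *Assume* (H) *and* (H$_\gamma$), *and let $\varepsilon\in(0,1)$. For all large $N$ and all $m$ such that*

$$(\log N)^{1+1/\alpha}\le m^\theta\le N^{1-\varepsilon},\tag{4.1}$$

*we have*

$$\inf_{\check b}\sup_{b\in\mathcal B_K}\big\{\mathbb E\|\check b-b_A\|_{f_T}^2-Nd_m^2(b)\big\}\ge c\,v_N(m).$$

*For the Hermite basis, the statement with $\gamma=0$ holds under* (H) *alone.*

For $s,R>0$, let

$$\mathcal W(s,R,K)=\{b\in\mathcal B_K:\ d_m^2(b)\le Rm^{-s}\text{ for all }m\ge1\}.$$

This is the regularity class $W^s_{f_T}(A,R)$ of CGC, combined with their standing linear growth condition at a fixed constant.

**COROLLARY 4.1.** *Assume* (H) *and* (H$_\gamma$). *For all $s,R>0$, as $N\to\infty$,*

$$\inf_{\check b}\sup_{b\in\mathcal W(s,R,K)}\mathbb E\|\check b-b_A\|_{f_T}^2\asymp\Big(\frac{(\log N)^\rho}{N}\Big)^{s/(s+\theta)}.$$

*The estimator $\tilde b$ attains this rate without knowledge of $s$, $R$ or $K$. For the Hermite basis and any $\sigma$ satisfying* (H), *the minimax risk is $N^{-2s/(2s+1)+o(1)}$.*

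The drifts used in the lower bounds are bounded and $C^1$. The conclusions are therefore unchanged if $b$ is required to be $C^1$, as in assumption (H1) of CGC.

## 5. Concluding remarks.

For the Hermite basis, the growth of $\sigma$ never changes the exponent of the minimax rate. For the Laguerre basis, the exponent increases with $\gamma$ on $[0,1]$ and is constant on $[1,2)$.

We assume that $\sigma$ is bounded below on $\mathbb R$, which excludes the square-root process. The constant multiplying the new variance term depends on $K$. Outside case (ii) of Theorem 3.1, the bounds of CGC can be smaller in nearly parametric situations, by at most a power of $\log N$ in case (i) and a factor $N^\varepsilon$ in case (iii). When $\sigma$ grows exactly linearly, we determine only the exponent of the rate, and only for the Hermite basis. Exact constants and discrete observations are not addressed.

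## 6. Proofs.

We write $f=f_T$, and $X,L^x$ for a generic path and its local time.

### 6.1. *Proof of Lemma* 2.1.

The moment bounds follow from linear growth by the Burkholder–Davis–Gundy and Gronwall inequalities.

For the lower bound, by symmetry we may take $x\ge x_0$. Let $r=1+x-x_0$, and let $\tau$ be the exit time from $(x_0-r,x_0+r)$. On this interval $|b|,\sigma\le C_1r$, with $C_1=K(2+|x_0|)$.

Put $M=4C_1^2+2/T$. Let $\mathbb Q$ be the Girsanov transform under which the drift is $Mr$ up to $\tau\wedge T$. Its kernel is bounded by $Cr$, so $\mathbb E(d\mathbb Q/d\mathbb P)^2\le e^{Cr^2}$. By Doob's inequality, with $\mathbb Q$-probability at least $1/2$, the martingale part of $X(\cdot\wedge\tau)$ stays in $(-r,r)$ until time $2/M$. This forces the event $E=\{\tau\le T,\ X(\tau)=x+1\}$. The Cauchy–Schwarz inequality now gives $\mathbb P(E)\ge e^{-Cr^2}/4$.

Let $\kappa=2C_1r/\sigma_0^2$ and $\psi(y)=(1-e^{-\kappa(y-x)_+})/\kappa$. Before $\tau$ we have $b-\kappa\sigma^2/2\le0$. The Itô–Tanaka formula therefore yields

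$$\tfrac12\mathbb EL^x(T)\ge\mathbb E\psi(X(T\wedge\tau))\ge\frac{\mathbb P(E)}{1+\kappa}.$$

Dividing by $T\sigma^2(x)\le Cr^2$ proves $f(x)\ge ce^{-Cx^2}$.

Under (H$_\gamma$), let $\phi(x)=\int_0^x(1+u^2)^{-\gamma/4}du$, so that $1+|\phi(x)|\asymp(1+|x|)^{\alpha/2}$. The diffusion $\phi(X)$ has diffusion coefficient $\sigma\phi'\in[\sigma_0,\sigma_1]$. Its drift $b\phi'+\sigma^2\phi''/2$ is bounded in absolute value by $C(1+|\phi|)$. Applying the first part to $\phi(X)$ gives

$$f(x)\ge c\,\phi'(x)e^{-C\phi^2(x)}\ge ce^{-C|x|^\alpha}\quad\text{a.e.}$$

The martingale part of $\phi(X)$ has bracket at most $\sigma_1^2T$, so its supremum is sub-Gaussian. By Gronwall's lemma, $\mathbb E\exp(c\sup_{t\le T}\phi^2(X(t)))\le C$. This gives the last claim. $\square$

### 6.2. *Proof of Proposition* 2.1.

Assume $\|t\|_f=1$, and put $H(y)=\sum_{j<m}c_jy^{pj+1}$. This is a real polynomial of degree at most $2m$. Lemma 2.1 and the substitution $x=y^p$ give

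$$\int_{\mathbb R}H^2(y)e^{-C|y|^\beta}dy\le C.\tag{6.1}$$

The extra factor $y$ in $H$ takes care of the Jacobian when $p=2$.

Let $r=m^{1/\beta}$. By (6.1), $\int_{-1}^1H^2(ru)\,du\le e^{Cm}$. Expand $H(r\,\cdot)$ in Legendre polynomials. The one of degree $j$ is bounded by $(2|u|)^j$ for $|u|\ge1$, so

$$|H(y)|\le e^{Cm}(|y|/r)^{2m},\qquad|y|\ge r.\tag{6.2}$$

For a large integer constant $\kappa$, let $G(z)=H(z)(1-iz/r)^{-2\kappa m}$. On the real line, $|G(y)|=|H(y)|(1+y^2/r^2)^{-\kappa m}$. For $|y|\le r$, since $\beta\ge2$,

$$2\kappa m\log(1+y^2/r^2)\ge\kappa m(y/r)^2\ge\kappa|y|^\beta.$$

Thus $\int_{-r}^r|G|^2\le C$ by (6.1). For $|y|>r$, (6.2) gives $|G(y)|\le e^{Cm}2^{-(\kappa m-m-1)}(r/y)^2$. Hence $\int_{\mathbb R}|G|^2\le C$ once $\kappa$ is large enough.

The rational function $G$ vanishes at infinity and has no pole in the closed upper half-plane. Cauchy's formula on the real line and the Cauchy–Schwarz inequality give $|G(z)|\le C(\operatorname{Im}z)^{-1/2}$ for $\operatorname{Im}z>0$. Since $H$ is real and $m/r=m^\theta$,

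$$|H(z)|\le C|\operatorname{Im}z|^{-1/2}\exp(2\kappa m^\theta|z|),\qquad z\notin\mathbb R.$$

On the circle $|z|=(ek)^{1/p}$, the mean of $|\operatorname{Im}z|^{-1/2}$ is bounded by a numerical constant. Cauchy's formula for the coefficient of $z^{pj+1}$ on this circle gives (2.2). For (2.3), take $t'=w\sum_{j<D\wedge m}c_jx^j$ and use $w\le1$. $\square$

### 6.3. *Proof of Lemma* 2.2.

Fix $x$. Let $\tau_x$ be its hitting time, and let $g(t)=\mathbb E_xL^x(t)$, which is finite by Tanaka's formula. By the strong Markov property, $\mathbb E_yL^x(t)\le g(t)$ for every $y$. Hence $g$ is subadditive. It is also nondecreasing, so $g(t)\ge tg(T)/(2T)$ for $t\le T$.

Let $F$ be the distribution function of $f$, and $u(x)=\min(F(x),1-F(x))$. The time spent beyond $x$, as seen from $x_0$, is at most $(T-\tau_x)_+$. Therefore

$$\mathbb EL^x(T)=\mathbb Eg((T-\tau_x)_+)\ge\frac{g(T)}{2T}\mathbb E(T-\tau_x)_+\ge\frac{g(T)u(x)}2.$$

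By (7.2), the variable $\xi=\ell_1(T,x)/f(x)$, which has mean one, satisfies $\mathbb E\xi^j\le j!\,(2/u(x))^{j-1}$.

Put $\eta=\bar f(x)/f(x)-1$ and $z=nu(x)$. Then $\mathbb E\eta^2\le4/z$. By (7.3), for $v\ge1/2$,

$$\mathbb P(|\eta|>v)\le2\exp\Big(-\frac{zv^2}{4(2+v)}\Big)\le2e^{-zv/20}.$$

It follows that

$$\big(\mathbb E(|\eta|-1/2)_+^2\big)^{1/2}\le\varphi(z):=\min\big(2z^{-1/2},\,40z^{-1}e^{-z/80}\big).$$

Under $f(x)dx$, the variable $u(x)$ is uniform on $[0,1/2]$. Minkowski's inequality gives

$$(\mathbb EU^2(\bar f))^{1/2}\le\int\varphi(nu(x))f(x)\,dx\le\frac2n\int_0^\infty\varphi(z)\,dz,$$

and the last integral is finite. $\square$

### 6.4. *Proof of Proposition* 3.1.

*Step 1: the contrast.* In Steps 1 and 2, we condition on $X_1,\dots,X_n$, so that $q$ is fixed. By (7.1) and the continuity of local time in $t$, every locally bounded Borel function $h$ satisfies

$$\frac1{nT}\sum_{i>n}\int_0^TI_i(u)h(X_i(u))\,du=\int h\,(q\wedge q').$$

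Let $b^*=b_A(q\wedge q')/q$, with $0/0=0$. For $t$ vanishing outside $A$,

$$\Gamma(t)=\|t\|_q^2-2\langle t,b^*\rangle_q-2\nu(t),\qquad\nu(t)=\frac1{nT}\sum_{i>n}\int_0^TI_i(u)(t\sigma)(X_i(u))\,dW_i(u).$$

Concatenate the paths $i>n$. Then $\sqrt{nT}\nu(t)$ is the terminal value of a continuous martingale whose bracket is at most $\|\sigma t\|_q^2$. Hence

$$\mathbb E\exp(\sqrt{nT}\nu(t))\le\exp(\|\sigma t\|_q^2/2).\tag{6.3}$$

In particular, on a finite-dimensional space, $\nu$ vanishes a.s. on the kernel of $\|\cdot\|_q$. So $\Gamma$ attains its minimum there.

*Step 2: selection.* We follow the scheme of Birgé and Massart (2001). Fix $\lambda$ and $t\in V_\lambda$. For each $\mu$, set $\bar s=s_\lambda\vee s_\mu$ and

$$\chi_\mu=\sup\{\nu(h):h\in V_\lambda+V_\mu,\ \|h\|_q\le1\}.$$

Choose a $q$-orthonormal basis $(e_j)$ of $V_\lambda+V_\mu$ modulo the kernel, starting with a basis of the space that has the smaller value of $s$. The matrix $M=(\langle\sigma e_j,\sigma e_l\rangle_q)$ then satisfies

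$$\|M\|_{\rm op}\le\bar s^2,\qquad\operatorname{Tr}M\le s_\lambda^2D_\lambda+s_\mu^2D_\mu.$$

We have $\chi_\mu^2=\sum_j\nu^2(e_j)$. As in Hsu, Kakade and Zhang (2012), integrate (6.3) over $\sum_jG_je_j/(\sqrt2\bar s)$, with independent standard Gaussian variables $G_j$. This gives

$$\mathbb E\exp\Big(\frac{nT\chi_\mu^2}{4\bar s^2}\Big)\le\det\Big(\mathrm{Id}-\frac M{2\bar s^2}\Big)^{-1/2}\le\exp\Big(\frac{\operatorname{Tr}M}{2\bar s^2}\Big).$$

By Markov's inequality and integration, for every $z\ge0$,

$$\mathbb E(nT\chi_\mu^2-2\operatorname{Tr}M-4\bar s^2z)_+^2\le32\bar s^4e^{-z}.$$

Take $z=z_\mu$ if $s_\mu\ge s_\lambda$, and $z=z_\lambda$ otherwise. Summing over $\mu$, we find that

$$\Theta:=\max_\mu\Big(\chi_\mu^2-\frac{\operatorname{pen}(\lambda)+\operatorname{pen}(\mu)}4\Big)_+\quad\text{satisfies}\quad\mathbb E\Theta^2\le\frac{32\Sigma^2}{(nT)^2}.\tag{6.4}$$

The definition of $\hat b$ implies

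$$\|\hat b-t\|_q^2\le2\|\hat b-t\|_q(\|b^*-t\|_q+\chi_{\hat\lambda})+\operatorname{pen}(\lambda)-\operatorname{pen}(\hat\lambda).$$

Using $2xy\le x^2/4+4y^2$ twice, we obtain

$$\|\hat b-t\|_q^2\le8\|b^*-t\|_q^2+4\operatorname{pen}(\lambda)+8\Theta.\tag{6.5}$$

*Step 3: change of norm.* Let $U_1,U_2,U_3$ be the variables of Lemma 2.2 for the first $n$ paths, the other $N-n$ paths and all the paths. Put $Y=1+N(U_1+U_2+U_3)$. Since $N\le7n$, we have $\mathbb EY^2\le C_0$.

Fix $B\ge0$ and $g=[b_A]_B$. Since $N-n\ge3n$, we have $\int(q-q')_+\le U_1+3U_2$. Therefore

$$\|b^*-b_A\|_q^2\le\int b_A^2(q-q')_+\le2\|b_A-g\|_q^2+6YB^2/N.$$

Together with (6.5), this shows that $Q:=\|\hat b-g\|_q^2+B^2/N$ satisfies

$$Q\le C_0\big(\|b_A-t\|_q^2+\|b_A-g\|_q^2+\operatorname{pen}(\lambda)+\Theta+YB^2/N\big).\tag{6.6}$$

Since $|\hat b-[\hat b]_B|\le|\hat b-g|$, definition (3.1) gives $\|\tilde b-\hat b\|_q^2+\hat B^2/N\le Q$. Thus $\|\tilde b-g\|_q^2\le4Q$ and $\|\tilde b-g\|_\infty^2\le4NQ$. Two applications of (2.4) yield

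$$\|\tilde b-g\|_f^2+\|\tilde b-g\|_N^2\le C_0YQ.\tag{6.7}$$

It remains to bound $\mathbb E(YQ)$. Replace one path $X_i$, $i\le n$, by an independent copy. Since $\int\ell_i(T,\cdot)=1$, this changes $Y$ by at most $N(2/n+2/N)\le16$. The modified variable is independent of $X_i$ and has the law of $Y$. Hence, for deterministic $h$,

$$\mathbb E(Y\|h\|_q^2)\le(\mathbb EY+16)\|h\|_f^2.$$

Multiply (6.6) by $Y$, and use this inequality, (6.4) and the Cauchy–Schwarz inequality. We get

$$\mathbb E(YQ)\le C_0\big(\|b_A-t\|_f^2+\|b_A-g\|_f^2+\operatorname{pen}(\lambda)+\Sigma/(nT)+B^2/N\big).$$

Finally, $\mathbb E\|b_A-g\|_N^2=\|b_A-g\|_f^2$. The result follows from (6.7) by optimizing over $\lambda,t,B$. $\square$

### 6.5. *Proof of Theorem* 3.1.

Fix $m$, and let $t$ be the projection of $b_A$ on $S_m$ in $\mathbb L^2(f)$. Then $\|t\|_f\le\|b\|_f\le C$.

Choose $k=\lceil(C\log N)^{1/\alpha}\rceil$ in case (i), and $k=\lceil N^{\varepsilon/3}\rceil$ in case (iii). By Lemma 2.1, $\int_{|x|>k}b^2f\le C/N$. Taking $B=K(1+k)$ gives $r_N(b)\le Ck^2/N$.

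By (2.3), with $D=\lceil C(m^\theta k^{1/p}+\log N)\rceil$, some $t'\in S_D$ satisfies $|t-t'|\le1/N$ on $[-k,k]$. Hence

$$\|b_A-t'\mathbf 1_{[-k,k]}\|_f^2\le2d_m^2(b)+C/N.$$

If $D,k\le N$, Proposition 3.1 with $\lambda=(D,k)$ gives

$$\mathcal R_N(\tilde b)\le C_0d_m^2(b)+\frac CN\Big((m^\theta k^{1/p}+\log N)\sup_{[-k,k]}\sigma^2+k^2\Big).\tag{6.8}$$

If $D>N$ or $k>N$, the expression in parentheses is at least $cN$. Then (6.8) still holds, because Proposition 3.1 with $\lambda=(1,1)$, the zero function and $B=0$ gives $\mathcal R_N(\tilde b)\le C$.

The supremum in (6.8) is at most $Ck^\gamma$ in case (i), and at most $Ck^2$ in case (iii). Substituting the values of $k$ proves (i) and (iii).

For (ii), note that $\rho=1-\theta$ and $2/\alpha=1$. If $m\ge\log N$, then $\log N\le m^\theta(\log N)^{1-\theta}\le m$, and (i) gives the required bound.

If $m<\log N$, use $\lambda=(m,\infty)$, whose penalty is at most $Cm/N$. It suffices to show that $r_N(b)\le d_m^2(b)+Cm/N$. This is clear if $\|b_A\|_\infty\le K$. For the Hermite basis, (2.2) gives

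$$|t(x)|\le C\exp(C\sqrt m\,|x|-x^2/2),\qquad|x|\ge1.$$

Thus $|t(x)|\le1$ for $|x|\ge C_2\sqrt m$, with a suitable constant $C_2$. For $B=1+K(1+C_2\sqrt m)$, we then have $|b-[b]_B|\le|b-t|$ everywhere, and $B^2\le Cm$. $\square$

### 6.6. *Proofs of Theorem* 4.1 *and Corollary* 4.1.

Write $\mathbb P_h$ for the law of one path under the drift $h$. Let $f^h$ be the corresponding density $f_T$, and $\|\cdot\|_{(h)}=\|\cdot\|_{f^h}$. Both results rest on the next lemma.

**LEMMA 6.1.** *Under either set of assumptions of Theorem* 4.1, *there is $\delta_0\in(0,1]$ with the following property. For $N$ large, $m$ satisfying* (4.1) *and $0<\delta\le\delta_0$, there is a finite set $\mathcal H\subset\mathcal B_K$ of bounded $C^1$ functions vanishing outside $A$ such that:*

(a) *every $h\in\mathcal H$ satisfies $\|h\|_{(h)}^2\le C\delta v_N(m)$;*

(b) *$\inf_{\check b}\max_{h\in\mathcal H}\mathbb E_h\|\check b-h\|_{(h)}^2\ge c\delta v_N(m)$;*

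(c) *every $h\in\mathcal H$ satisfies $d_{m'}^2(h)\le e^{-m'}$ for all $m'\ge m$.*

Condition (4.1) implies $m\ge(\log N)^{3/2}$, so $Ne^{-m}=o(1/N)$. Theorem 4.1 follows from (b) and (c) with $\delta=\delta_0$.

For the corollary, take $m=\lfloor(N/(\log N)^\rho)^{1/(s+\theta)}\rfloor$. For large $N$, it satisfies (4.1) with $\varepsilon=s/(s+\theta)$. Moreover, $v_N(m)\le m^{-s}$, and both quantities have the announced order. The upper bounds follow from Theorem 3.1(i) and (iii).

For the lower bounds, choose $\delta$ with $C\delta\le R$. If $m'<m$, then (a) gives $d_{m'}^2(h)\le Rm^{-s}\le R(m')^{-s}$. If $m'\ge m$ and $N$ is large, then (c) gives $d_{m'}^2(h)\le R(m')^{-s}$. Thus $\mathcal H\subset\mathcal W(s,R,K)$, and (b) applies. $\square$

### 6.7. *Proof of Lemma* 6.1.

On $A$, we use the variable $y=x$ if $p=1$, and $y=\sqrt x$ if $p=2$. In both cases $w=e^{-py^2/2}$.

*Step 1: a space of perturbations.* Put

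$$J=\lfloor\varepsilon\log N/5\rfloor,\qquad a=(c_1J)^{1/(p\alpha)},\qquad D=\lfloor c_2am^\theta\rfloor.$$

By Lemma 2.1, we can fix $c_1$ so small that $f^0\ge c2^{-J}$ on $\{a\le y\le2a\}$. The constant $c_2\in(0,1]$ is fixed in Step 4. For large $N$, we have $a\ge1$ and $D\le N$, and $D$ tends to infinity uniformly over (4.1). For $u\in\mathbb R^D$, define

$$\Phi(y)=\sin^{2J}\Big(\frac{\pi y}{4a}\Big)\int_{-2a}^{2a}e^{-p(y-v)^2/2}dv,\qquad\psi_u(y)=\sum_{j=1}^Du_j\cos\frac{\pi jy}a.$$

Let $h=\Phi\psi_u$ on $A$, and $h=0$ elsewhere. As a function of $y$, the product $\Phi\psi_u$ is even and entire, and it vanishes to order at least $2J$ at $0$. Hence $h$ is $C^1$ as a function of $x$.

We have $0\le\Phi\le3$ everywhere, $\Phi\ge e^{-1}2^{-J}$ on $[a,2a]$, and $\Phi\le3\cdot4^{-J}$ on $[-a/2,a/2]$. Since $\int_a^{2a}\psi_u^2\,dy=a|u|^2/2$, it follows that

$$|u|^2\le C8^J\|h\|_{(0)}^2.\tag{6.9}$$

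Under the zero drift, Tanaka's formula gives $\mathbb EL^x(T)\le\mathbb E|X(T)-x_0|$, so $f^0\le C$. Therefore

$$\int_{|y|\le a/2}h^2f^0\,dx\le Ca^p16^{-J}|u|^2\le Ca^p2^{-J}\|h\|_{(0)}^2.$$

For $|y|>a/2$, we have $\sigma^2\ge ca^{p\gamma}$. As $a$ grows like a power of $J$, we conclude that

$$\|h/\sigma\|_{(0)}^2\le Ca^{-p\gamma}\|h\|_{(0)}^2.\tag{6.10}$$

*Step 2: a packing by uniformly small functions.* Let $(\Phi\psi^{(j)})_{j\le D}$ be a basis of this space, orthonormal for $\|\cdot\|_{(0)}$. By (6.9) and the bound $\psi_u^2\le D|u|^2$,

$$\sum_j\psi^{(j)}(y)^2=\sup\{\psi_u^2(y):\|\Phi\psi_u\|_{(0)}\le1\}\le CD8^J.$$

For $\omega\in\{-1,1\}^D$, put

$$h_\omega=\frac{\Delta}{\sqrt D}\,\Phi\sum_j\omega_j\psi^{(j)},\qquad\Delta^2=\frac{\delta a^{p\gamma}D}N\asymp\delta v_N(m).$$

Thus $\|h_\omega\|_{(0)}=\Delta$.

We now use the classical Salem–Zygmund argument. By Bernstein's derivative inequality, the supremum of a trigonometric polynomial of degree $D$ is at most twice its maximum modulus on $7D$ equally spaced points of a period. Hoeffding's inequality on these points shows that at least half of the vectors $\omega$ satisfy

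$$\|h_\omega\|_\infty^2\le\eta^2:=C\Delta^28^J\log N.$$

Since $8^J\le N^{\varepsilon/2}$ and $m^\theta\le N^{1-\varepsilon}$, we have $\eta\to0$ uniformly in $m$ and $\delta$. In particular, these functions belong to $\mathcal B_K$ for large $N$.

A Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ points. Greedy selection among the retained vectors thus gives a set $\mathcal H$ of at least $e^{D/8}/2$ functions, at mutual distance greater than $\Delta$ for $\|\cdot\|_{(0)}$.

*Step 3: proof of* (a) *and* (b). The norm in the loss depends on the drift, so we first compare it with $\|\cdot\|_{(0)}$. For $h\in\mathcal H$, let $Z=d\mathbb P_h/d\mathbb P_0$. Girsanov's formula gives

$$\mathbb E_0(\sqrt Z-1)^2\le-\mathbb E_0\log Z=\frac T2\|h/\sigma\|_{(0)}^2.$$

For bounded $g$, the number $\|g\|_{(h)}$ is the $\mathbb L^2(\mathbb P_0)$-norm of $(ZT^{-1}\int_0^Tg^2(X(t))dt)^{1/2}$. By the triangle inequality,

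$$\big|\|g\|_{(h)}-\|g\|_{(0)}\big|\le\sqrt{T/2}\,\|g\|_\infty\|h/\sigma\|_{(0)}\le C\|g\|_\infty\Delta.\tag{6.11}$$

Taking $g=h$ proves (a). Taking $g=h/\sigma$ gives $\|h/\sigma\|_{(h)}\le2\|h/\sigma\|_{(0)}$ for large $N$. Then, by (6.10),

$$\mathrm{KL}(\mathbb P_h^{\otimes N},\mathbb P_0^{\otimes N})=\frac{NT}2\|h/\sigma\|_{(h)}^2\le CNa^{-p\gamma}\Delta^2=C\delta D.$$

Given an estimator $\check b$, replace it by $[\check b]_\eta$. This does not increase the loss at any $h\in\mathcal H$. Apply Fano's inequality (7.4) to the minimum distance test. For $\delta_0$ small and $N$ large, there is $h\in\mathcal H$ under which $\|\check b-h\|_{(0)}\ge\Delta/2$ with probability at least $1/2$. On this event, (6.11) gives

$$\|\check b-h\|_{(h)}\ge\Delta/2-2C\eta\Delta\ge\Delta/4.$$

The risk is therefore at least $\Delta^2/32$, which proves (b).

*Step 4: proof of* (c). Let $h=\Phi\psi_u\in\mathcal H$. By (6.9), $|u|\le1$ for large $N$. On $A$,

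$$\frac hw=\sin^{2J}\Big(\frac{\pi y}{4a}\Big)\psi_u(y)\int_{-2a}^{2a}e^{pyv-pv^2/2}dv.$$

This function is an integral of exponentials $e^{\zeta y}$, $\zeta\in\mathbb C$, against a complex measure of total variation at most $3\sqrt D|u|\le N$. For large $N$, the exponents satisfy

$$|\zeta|\le\frac{\pi J}{2a}+\frac{\pi D}a+4a\le4c_2m^\theta,$$

because $J+a=o(m^\theta)$ by (4.1). The Taylor coefficient of $y^j$ in $h/w$ is therefore at most $N(4c_2m^\theta)^j/j!$ in modulus.

Moreover, $\|w\,y^j\|_{(h)}\le(Cj)^{j/\beta}$ for $j\ge1$. When $\beta=2$, this follows from the decay of $w$ alone. When $\beta=p\alpha>2$, it follows from the exponential moment in Lemma 2.1.

Since $h/w$ is even in $y$, its Taylor polynomial of degree less than $m'$ is a polynomial in $x$ of degree less than $m'$. For $m'\ge m$, the bound $j!\ge(j/e)^j$ gives

$$d_{m'}(h)\le N\sum_{j\ge m'}\big(Cc_2(m/j)^\theta\big)^j,$$

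where $C$ does not depend on $c_2$. Fix $c_2$ such that $Cc_2\le e^{-1}$. Then $d_{m'}(h)\le2Ne^{-m'}\le e^{-m'/2}$ for large $N$, since $m'\ge(\log N)^{3/2}$. This proves (c).

When $p=1$ and $\gamma=0$, the argument has used only (H) and its consequence $f^0(x)\ge ce^{-Cx^2}$. It therefore covers the Hermite basis under (H) alone. $\square$

## 7. Theoretical tools.

**Occupation formula** (Revuz and Yor (1999), Chapter VI, Section 1). Almost surely, for every nonnegative Borel function $\varphi$,

$$\int_0^T\varphi(t,X(t))\,d\langle X\rangle_t=\int_{\mathbb R}dx\int_0^T\varphi(t,x)\,dL^x(t).\tag{7.1}$$

**Kac's moment bound** (see Fitzsimmons and Pitman (1999)). For every integer $j\ge1$,

$$\mathbb E[L^x(T)^j]\le j!\;\mathbb EL^x(T)\,\big(\mathbb E_xL^x(T)\big)^{j-1}.\tag{7.2}$$

This follows by induction from the strong Markov property and the identity $L^x(T)^j=j\int_0^T(L^x(T)-L^x(t))^{j-1}dL^x(t)$.

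**Bernstein's inequality** (Boucheron, Lugosi and Massart (2013), Section 2.8). Let $\bar\xi$ be the mean of $n$ i.i.d. variables such that $\mathbb E|\xi|^j\le j!\,v\kappa^{j-2}/2$ for all $j\ge2$. Then, for $z>0$,

$$\mathbb P(|\bar\xi-\mathbb E\xi|\ge z)\le2\exp\Big(-\frac{nz^2}{2(v+\kappa z)}\Big).\tag{7.3}$$

**Fano's inequality** (see Tsybakov (2009), Section 2.7). For probability measures $P_1,\dots,P_M,Q$ with $M\ge2$, and any test $\hat\jmath$,

$$\max_jP_j(\hat\jmath\ne j)\ge1-\frac{\max_j\mathrm{KL}(P_j,Q)+\log2}{\log M}.\tag{7.4}$$
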